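# Sharp Rates for Accelerated ADMM and Its Dynamical System on Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

França, Robinson and Vidal modelled Nesterov and heavy ball variants of relaxed ADMM by differential inclusions and proved convergence rates for these inclusions. They left open whether the algorithms themselves have the same rates. We answer this question when both terms of the objective may be nonsmooth. If the second term is $G$-Lipschitz, the penalty is $\rho$ and the relaxation parameter is below $4/3$, all four accelerated rates hold for the last iterate up to an additive error $O(kG^2/\rho)$. For the heavy ball variant under strong convexity, this error stops growing. Matching lower bounds show that it cannot be removed. We also sharpen the continuous-time theorem for damping $r/t$. In the convex case the exact worst-case constant is $(r+1)/2$, in place of $(r-1)^2/2$. In the strongly convex case we determine the optimal asymptotic constant within a factor of two, gaining a factor exponential in $r$.

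## 1 Introduction

**Accelerated gradient dynamics.** Nesterov's method [2] is modelled in continuous time by [3]

$$\ddot X+\tfrac rt\dot X=-\nabla\Phi(X),\qquad X(0)=x_0,\quad \dot X(0)=0 .$$

For convex $\Phi$ and $r\ge3$, the objective error is at most $\frac12(r-1)^2\|x_0-x^\star\|^2/t^2$ [3]. The family of energies in [4] lowers the constant to $r-1$, the best value known to us. Both constants equal $2$ when $r=3$, in agreement with the worst case of FISTA [5, 6].

For strongly convex $\Phi$ the error is $O(t^{-2r/3})$ [3, 4], and the same exponent appears for the absolute value function [7]. Because the exponent grows with $r$, the constant decides how $r$ should be tuned [8]. For unit modulus, the Lyapunov argument of [3] starts at a time close to $2r/3$, and the recent one of [9] starts at $\sqrt2\,r/3$. Combined with the convex bound up to that time, they give the constants $(0.66\ldots r)^{2r/3}$ and $(0.47\ldots r)^{2r/3}$, up to polynomial factors.

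**Accelerated ADMM.** The alternating direction method of multipliers (ADMM) solves

$$\min_{x\in\mathbb R^n}\{\Phi(x)\equiv f(x)+g(Ax)\}.\tag{1}$$

Momentum was added to ADMM in [10], where an $O(1/k^2)$ rate is proved for strongly convex $f,g$ with $g$ quadratic. The related analysis in [11] also needs a quadratic term. For nonsmooth problems, the last iterate of plain ADMM has worst-case order $1/\sqrt k$ [12], and a different scheme with growing penalties attains $O(1/k)$ [13]. Momentum can also hurt, both for ADMM [14] and for proximal point iterations of monotone operators [15].

França, Robinson and Vidal [1] combined momentum with relaxation. They obtained relaxed and accelerated ADMM (R-A-ADMM) and relaxed heavy ball ADMM (R-HB-ADMM), and proved rates for the corresponding nonsmooth dynamical systems [1, Theorems 9 and 10]. They suggested, without proof, that these rates carry over to the algorithms.

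| | rate of the system in [1] | rate of the system here | extra error of the algorithm |
|---|---|---|---|
| R-A-ADMM, convex | $\frac{(r-1)^2}{2t^2}$ | $\frac{r+1}{2t^2}$, exact | $\Theta(kG^2/\rho)$ |
| R-A-ADMM, strongly convex | $O\big((r/t)^{2r/3}\big)$ | $O\big(r(0.32\,r/t)^{2r/3}\big)$ | $\Theta(kG^2/\rho)$ for $k\lesssim\rho$ |
| R-HB-ADMM, convex | $O(r/t)$ | unchanged | $O(kG^2/\rho)$ |
| R-HB-ADMM, strongly convex | $O(e^{-2rt/3})$ | unchanged | $\Theta(\min\{k,\sqrt\rho/r\}G^2/\rho)$ |

*Table 1: Objective errors for $A=I$, with unit relaxation parameter, strong convexity modulus and initial distance. Iteration $k$ corresponds to time $t=k/\sqrt\rho$.*

**Paper contributions.** We improve the rates of [1] in two ways, summarized in Table 1. First, under the hypotheses of [1, Theorem 9], we find the optimal dependence on $r$ (Theorem 1). Second, we prove the accelerated rates for the unmodified algorithms at finite penalty (Theorems 3 and 4), with an error term that is necessary (Theorem 5).

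Several ideas are borrowed. Reading Lyapunov weights off an extremal trajectory follows performance estimation [5, 20] and Jacobi's sufficiency argument in the calculus of variations. The last phase of the proof of Theorem 1(ii) uses the energy of [9]. Error accumulation is well known for accelerated methods with inexact oracles [16, 17]. Here all subproblems are solved exactly, and the splitting itself produces the errors. Our lower bound uses convex interpolation [5] and Fitzpatrick's function [18]. It is related to the fact that Douglas–Rachford operators need not be proximal mappings [19].

**Preliminaries and notation.** The functions $f,g$ are proper, lower semicontinuous and convex. We assume that $A\ne0$, that $\Phi$ has a minimizer $x^\star$ with value $\Phi^\star$, and that $x_0\in\operatorname{dom}\Phi$. We call $\Phi$ $\mu$-strongly convex if $\Phi-\frac\mu2\|\cdot\|^2$ is convex, and take $\mu=0$ in the convex case. With relaxation parameter $\alpha$ and largest singular value $\sigma_1(A)$, put

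$$R=\|A(x_0-x^\star)\|,\qquad \Delta_0=\Phi(x_0)-\Phi^\star,\qquad \bar\mu=\frac{\alpha\mu}{\sigma_1^2(A)},\qquad \lambda=\frac{2r}3,\qquad \nu=\frac{r-1}2 .$$

Let $J_\nu$ be the Bessel function and $j_\nu$ its first positive zero. Then $B(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$ solves $B''+\frac rtB'+B=0$ with $B(0)=1$. For $r>3$ define

$$K_r=\max_{0<t\le j_\nu}\ \frac{t^{\lambda}B'(t)^2}{(1-B(t))^2}.\tag{2}$$

## 2 Accelerated Variants of ADMM

For any sequence write $\hat\zeta_0=\zeta_0$ and $\hat\zeta_k=\zeta_k+\gamma_k(\zeta_k-\zeta_{k-1})$ for $k\ge1$. Starting from $z_0=Ax_0$ and $u_0=0$, the algorithms of [1] are

$$\begin{aligned}
x_{k+1}&\in\arg\min_x\big\{f(x)+\tfrac\rho2\|Ax-\hat z_k+\hat u_k\|^2\big\},\\
z_{k+1}&=\arg\min_z\big\{g(z)+\tfrac\rho2\|\alpha Ax_{k+1}+(1-\alpha)\hat z_k-z+\hat u_k\|^2\big\},\\
u_{k+1}&=\hat u_k+\alpha Ax_{k+1}+(1-\alpha)\hat z_k-z_{k+1}.
\end{aligned}\tag{3}$$

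Write $\gamma_k=1-\beta_k$. R-A-ADMM uses $\beta_k=r/(k+r-1)$ with $r\ge3$. R-HB-ADMM uses $\beta_k=\beta=r/\sqrt\rho\in(0,1)$.

The dynamical system associated with R-A-ADMM in [1] is

$$\alpha^{-1}A^TA\big(\ddot X+\tfrac rt\dot X\big)\in-\partial\Phi(X),\qquad X(0)=x_0,\quad\dot X(0)=0.\tag{4}$$

A trajectory is a curve $X\in C^1([0,\infty))$ that satisfies (4) almost everywhere, with $\dot X$ locally absolutely continuous on $(0,\infty)$. We do not need uniqueness.

## 3 Convergence Rates of the Nonsmooth Dynamical System

The following result is proved in Appendix A.

**Theorem 1.** *Let $X$ be a trajectory of (4).*

*(i) If $r\ge3$, then for all $t>0$,*

$$\Phi(X(t))-\Phi^\star\le\frac{(r+1)R^2}{2\alpha t^2}.\tag{5}$$

*For every $r,\alpha,R,t$, equality holds for a scalar problem $\Phi(x)=s|x|$.*

*(ii) If $r>3$ and $\mu>0$, then for $\sqrt{\bar\mu}\,t\ge j_\nu$,*

$$\frac\mu2\|X(t)-x^\star\|^2\le\Phi(X(t))-\Phi^\star\le\Big(1-\frac{2r(r-3)}{9\bar\mu t^2}\Big)^{-1}\frac{K_r\,\bar\mu R^2}{2\alpha\,(\sqrt{\bar\mu}\,t)^{2r/3}}.\tag{6}$$

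*For every $r>3$ there is a scalar problem $\Phi(x)=s|x|+x^2/2$, with $A=\alpha=\mu=1$ and $R>0$, that has a trajectory with*

$$\limsup_{t\to\infty}\ t^{2r/3}\big(\Phi(X(t))-\Phi^\star\big)\ge K_rR^2/4 .$$

*Moreover, for $r\ge4$ and an absolute constant $C$,*

$$K_r\le C\,r\,\big(\sqrt3\,r/(2e)\big)^{2r/3}.\tag{7}$$

We add two comments.

- For every $r>3$, the constant in (5) is strictly smaller than both $(r-1)^2/2$ and $r-1$.
- The asymptotic constant for the objective error in (6) is optimal within a factor of two for every $r$. Since $\sqrt3/(2e)<0.32$, the gain over the constants recalled in Section 1 is exponential in $r$.

## 4 Convergence Rates of the Algorithms

We now keep $\rho$ finite. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Assumption 2.** *The function $g$ is $G$-Lipschitz, the $x$-subproblems in (3) have solutions, and $0<\alpha<4/3$.*

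No smoothness or rank condition is imposed, and $f$ may encode constraints. In Theorems 3 and 4 the constant $C$ depends only on $\alpha$.

### 4.1 Convergence of Relaxed and Accelerated ADMM

**Theorem 3.** *Run R-A-ADMM under Assumption 2.*

*(i) For all $k\ge1$,*

$$\Phi(x_k)-\Phi^\star\le\frac{(r-1)\rho R^2}{\alpha\,k(k+2r-3)}+C\,\frac{kG^2}\rho .$$

*(ii) If $\mu>0$ and $\rho\ge C\bar\mu$, then for all $k\ge k_0=\lceil\lambda\sqrt{\rho/\bar\mu}\,\rceil$,*

$$\Phi(x_k)-\Phi^\star\le C\Delta_0\Big(\frac{k_0+r}{k+r}\Big)^{2r/3}+C\,\frac{kG^2}\rho .$$

### 4.2 Convergence of Relaxed Heavy Ball ADMM

**Theorem 4.** *Run R-HB-ADMM under Assumption 2. Let $k\ge1$ and $t=k/\sqrt\rho$.*

*(i) We have*

$$\Phi(x_k)-\Phi^\star\le\Big(\frac{3\Delta_0}{2r}+\frac{rR^2}{2\alpha}\Big)\frac1t+C\,\frac{kG^2}\rho .$$

*(ii) If $r\le\frac32\sqrt{\bar\mu}$ and $\rho\ge C\bar\mu$, then*

$$\Phi(x_k)-\Phi^\star\le C\Delta_0\,e^{-2rt/3}+C\min\Big\{k,\frac{\sqrt\rho}r\Big\}\frac{G^2}\rho .$$

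The following comments apply to both theorems.

- At a fixed time $t$ the extra error is $O(tG^2/\sqrt\rho)$. Letting $\rho\to\infty$ gives the four rates of [1, Theorems 9 and 10], for the same ranges of $r$.
- Suppose $g$ is only convex and real-valued. On any fixed time interval the bounds still hold for large $\rho$, with a local Lipschitz constant $G$ (Appendix B.3).
- The threshold $4/3$ cannot be raised. Let $\alpha>4/3$, $A=1$, $g=0$, $f(x)=Lx^2/2$ and $x_0\neq0$. Then $z_{k+1}=-q\hat z_k$, where $q=\alpha L/(L+\rho)-1>1/3$ for large $L$. Hence $|z_{k+1}|=q((1+\gamma_k)|z_k|+\gamma_k|z_{k-1}|)$, which grows exponentially once $\gamma_k$ is close to $1$.

### 4.3 Lower Bounds

**Theorem 5.** *Fix $\alpha\in(0,2)$ and, for R-A-ADMM, fix $r\ge3$. There is $c>0$, depending only on these fixed parameters, with the following property. Given $G,\rho>0$ and an integer $N$, put*

$$\ell=N\ \text{ for R-A-ADMM},\qquad \ell=\min\{N,\sqrt\rho/r\}\ \text{ for R-HB-ADMM}.$$

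*Suppose $\ell\ge1/c$ and $0\le\mu\le c\rho/\ell$. Then there is a problem (1) in dimension at most $2N+2$, with $A=I$, a $G$-Lipschitz $g$ and a real-valued $\mu$-strongly convex $f$, and there is a starting point, such that*

$$R\le\frac G\rho,\qquad\Delta_0\le\frac{G^2}\rho,\qquad \Phi(x_N)-\Phi^\star\ge c\,\frac{\ell\,G^2}\rho .$$

*When $\mu=0$, the function $f$ is also $G$-Lipschitz.*

In this range of parameters, the error terms in Theorems 3 and 4(ii) therefore have the right order. For Theorem 4(i) we obtain a matching lower bound only when $k=O(\sqrt\rho/r)$.

**Corollary 6.** *Fix $\alpha\in(0,4/3)$ and $r\ge3$, and let $\rho\ge G/R_0$. For large $N$, the worst-case error of R-A-ADMM over all problems satisfying Assumption 2 with $R\le R_0$ is*

$$\Theta\big(\rho R_0^2/N^2+NG^2/\rho\big).$$

*The best such penalty gives $\Theta(GR_0/\sqrt N)$.*

In particular, the $O(1/t^2)$ rate of (4) does not become a dimension-free $O(1/k^2)$ rate on nonsmooth problems.

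## 5 Conclusion

The accelerated rates of [1] hold for the discrete algorithms on nonsmooth problems, up to an error that vanishes in the continuous limit but accumulates at any fixed penalty. This adds to the tradeoff between the two kinds of momentum: under strong convexity, constant damping caps the error at order $G^2/(r\sqrt\rho)$, whereas vanishing damping does not. Two questions remain open here. One is the factor of two in Theorem 1(ii). The other is whether the error accumulates more slowly in fixed dimension.

## A Proof of Theorem 1

### A.1 Lyapunov functions from an extremal trajectory

Put $y=\alpha^{-1/2}A(X-x^\star)$ and $F=\Phi(X)-\Phi^\star$. The subgradient $\xi$ selected by (4) is locally integrable on $(0,\infty)$, and $\dot X$ is locally bounded. The convex chain rule therefore shows that $F$ is locally absolutely continuous with $\dot F=\langle\xi,\dot X\rangle$ (the regularization proof of [21, Lemme 3.3] applies). Together with convexity, this gives almost everywhere

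$$\dot F=-\langle\ddot y+\tfrac rt\dot y,\dot y\rangle,\qquad F+\tfrac{\bar\mu}2\|y\|^2\le-\langle\ddot y+\tfrac rt\dot y,y\rangle,\qquad F\ge\tfrac{\bar\mu}2\|y\|^2.\tag{8}$$

The first relation implies $F(t)=O(\log(1/t))$ as $t\downarrow0$.

For scalar functions $a,b$ define

$$\mathcal E=a\big(F+\tfrac12\|\dot y\|^2\big)+a'\langle y,\dot y\rangle+\tfrac b2\|y\|^2,\qquad D=\tfrac{2r}ta-3a'.$$

If $a'\ge0$, then (8) gives

$$\dot{\mathcal E}\le-\tfrac D2\|\dot y\|^2+\big(a''-\tfrac rta'+b\big)\langle y,\dot y\rangle+\tfrac12(b'-\bar\mu a')\|y\|^2.\tag{9}$$

If the second relation in (8) is an equality, then so is (9), whatever the sign of $a'$.

**Lemma 7.** *Let $Y>0$ be smooth on $[0,T)$, and let $M=O(t^2)$ and $M'=O(t)$ at $0$. Suppose that, for constants $s$ and $c$,*

$$Y''+\tfrac rtY'+\bar\mu Y=-s,\qquad M''-\tfrac rtM'+\bar\mu M=-c .$$

*Put $a=M/Y$ and $b=(c-sa-a'Y')/Y$. Then*

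$$a''-\tfrac rta'+b=D\,Y'/Y,\qquad b'-\bar\mu a'=-D\,(Y'/Y)^2.\tag{10}$$

*If also $a'\ge0$ and $D\ge0$ on $(0,T)$, then $\mathcal E(t)\le c\|y(0)\|^2/(2Y(0))$ there.*

*Proof.* Substituting $M=aY$ in its equation gives

$$\big(a''-\tfrac rta'\big)Y+2a'Y'-\tfrac{2r}taY'-sa=-c,\tag{11}$$

which is the first identity in (10). Differentiating $bY=c-sa-a'Y'$ gives

$$(b'-\bar\mu a')Y=-\big(a''-\tfrac rta'+b\big)Y',$$

which is the second. Now (9) reads $\dot{\mathcal E}\le-\frac D2\|\dot y-(Y'/Y)y\|^2$. Finally, $\mathcal E(0+)=c\|y(0)\|^2/(2Y(0))$. □

### A.2 Proof of part (i)

Take $\bar\mu=0$. By rescaling time it suffices to prove (5) at $t=1$. Apply Lemma 7 with

$$Y=2-t^2,\qquad s=2(r+1),\qquad M=\frac{t^2}2-\frac{t^{r+1}}{r+1},\qquad c=r-1 .$$

On $(0,1)$ the function $M$ increases and $Y$ decreases, so $a'\ge0$.

To check $D\ge0$, let $\psi(\sigma)=\sigma/(2-\sigma)$. Since $\nu\ge1$,

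$$\frac{ta'}{2a}=\psi(t^2)+1-\frac{\nu t^{2\nu}}{\nu+1-t^{2\nu}}\le1+\psi(t^2)-\psi(t^{2\nu}).$$

For $p\ge1$ and $\sigma=t^{2p}$,

$$-\frac{d}{dp}\psi(t^{2p})=\frac{2\sigma|\log\sigma|}{p(2-\sigma)^2}\le\frac{2(1-\sigma)}{(2-\sigma)^2}\le\frac12 .$$

Hence $ta'/a\le\nu+1=(r+1)/2\le2r/3$, that is, $D\ge0$.

At $t=1$ we have $a=\frac{r-1}{2(r+1)}$, $a'=2a$ and $b=4a$. Lemma 7 gives

$$\frac{r-1}{2(r+1)}\Big(F(1)+\tfrac12\|\dot y(1)+2y(1)\|^2\Big)\le\frac{r-1}4\|y(0)\|^2 .$$

Since $\|y(0)\|^2=R^2/\alpha$, this proves (5).

For equality at time $T$, take $A=1$, $x_0=R$ and $\Phi(x)=(r+1)R|x|/(\alpha T^2)$. Then $X(t)=R(1-t^2/(2T^2))$ on $[0,T]$. □

### A.3 Proof of part (ii)

Rescaling time by $\sqrt{\bar\mu}$ and dividing $F$ by $\bar\mu$, we may assume $\bar\mu=1$. We use the identity

$$-B'(t)/t=\int_0^1u^rB(tu)\,du,\tag{12}$$

which shows that $B'<0$ and $(B'/t)'>0$ on $(0,j_\nu]$. The Rayleigh quotient of $1-u^2$ on $[0,1]$ with weight $u^r$ gives $j_\nu^2\le(r+1)(r+5)/2\le4\lambda^2$.

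**The weights.** The function maximized in (2) tends to $0$ at $0$ and has negative derivative at $j_\nu$. It therefore has a maximizer $T\in(0,j_\nu)$. Put $s=B(T)$ and $Y=B-s$. Stationarity at $T$ reads

$$\frac{Y'(T)}{Y(0)}-\frac s{Y'(T)}=\frac\lambda T.\tag{13}$$

Define $M$ by

$$M(0)=0,\qquad M'(t)=t^rB(t)\Big(\int_t^T\frac{du}{u^rB(u)^2}-q\Big),$$

with $q>0$ chosen so that $M(T)=0$. The function $M'/t^r$ solves the equation of $B$. Hence $M''-\frac rtM'+M$ is constant, and letting $t\downarrow0$ shows that it equals $-1$. Also $M'\sim t/(r-1)$ at $0$. We are thus in the setting of Lemma 7 with $c=1$.

The derivative $M'$ changes sign once and $M'(T)<0$. So $a=M/Y$ is smooth and positive on $(0,T]$.

For $y=Y$ and $F=sY+Y^2/2$, equality holds in (9), and (10) shows that $\mathcal E$ is constant. Comparing $t=0$ with $t=T$ gives

$$a(T)\,Y'(T)^2=Y(0).\tag{14}$$

At $T$, equation (11) says $1-sa-a'Y'=DY'$. By (13) and (14), its left side equals $(\lambda a/T-a')Y'=DY'/3$. Therefore $D(T)=0$.

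**The sign conditions.** Consider the operator

$$\mathcal L\varphi=\big(\varphi''-\tfrac rt\varphi'+\varphi\big)'=\frac1B\Big(t^rB^2\Big(\frac{\varphi'}{t^rB}\Big)'\Big)'.$$

Three applications of Rolle's theorem give the following rule, with zeros counted by multiplicity. *If $\varphi(0)=0$ and $\varphi$ has $p$ zeros in $(0,T]$, at most three of them counted at $T$, then $\mathcal L\varphi$ has at least $p-2$ zeros in $(0,T)$.*

Direct computation gives

$$\mathcal LM=0,\qquad\mathcal LY=-2r(B'/t)',\qquad\mathcal L(t^\lambda Y)=\lambda t^{\lambda-3}(t^2-\tau^2)Y,\qquad\tau^2=\tfrac29(r^2-9).$$

First apply the rule to $\varphi=(a-\kappa)Y$ with $\kappa>0$. Since $\mathcal L\varphi$ has no zero and $\varphi(T)=0$, the function $a$ takes each value at most once in $(0,T)$. Hence $a'\ge0$.

Next apply it to $\varphi_\kappa=(a-\kappa t^\lambda)Y$ with $\kappa>0$. Here $\mathcal L\varphi_\kappa$ has at most one zero in $(0,T)$. Thus $a/t^\lambda$ takes each value at most twice there.

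For $\kappa_0=a(T)/T^\lambda$, the relation $D(T)=0$ makes $T$ a triple zero of $\varphi_{\kappa_0}$. The rule then shows that $\tau<T$ and that $\varphi_{\kappa_0}$ has no zero in $(0,T)$. Since $a/t^\lambda\to\infty$ at $0$, we get $a/t^\lambda>\kappa_0$ on $(0,T)$. If $a/t^\lambda$ had a positive derivative somewhere, it would take its value at that point three times. Hence $D=-3t^\lambda(a/t^\lambda)'\ge0$.

**The upper bound.** We have $\varphi_{\kappa_0}'''(T)=\mathcal L\varphi_{\kappa_0}(T)=0$. So $a$ and $\kappa_0t^\lambda$ agree to second order at $T$, and $D'(T)=0$. By (10), $b(T-)=\frac rTa'(T)-a''(T)$.

Thus $\mathcal E$ stays continuous if we set $a=\kappa_0t^\lambda$ and $b=\frac rta'-a''$ for $t\ge T$. There $\mathcal E=\kappa_0\mathcal H$, where

$$\mathcal H=t^\lambda\Big(F+\tfrac12\big\|\dot y+\tfrac\lambda ty\big\|^2-\frac{r(r-3)}{9t^2}\|y\|^2\Big).$$

By (9),

$$\dot{\mathcal H}\le-\tfrac\lambda2t^{\lambda-3}(t^2-\tau^2)\|y\|^2\le0 .\tag{15}$$

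Lemma 7 and (14) now give, for $t\ge T$,

$$\mathcal H(t)\le\frac{\|y(0)\|^2}{2\kappa_0Y(0)}=\frac{K_r}2\|y(0)\|^2 .$$

Using $\|y\|^2\le2F$ and $\frac29r(r-3)<\tau^2<T^2$, we obtain (6).

**The lower bound.** Take $\Phi(x)=s|x|+x^2/2$ and $x_0=Y(0)$. The curve $Y$ solves (4) on $[0,T]$. It extends to a global trajectory $y$, because $\partial\Phi$ is upper semicontinuous with compact convex values and linear growth. We have $\mathcal H(T)=T^\lambda Y'(T)^2/2=K_rR^2/2$.

For this $\Phi$ the first inequality in (15) is an equality, and $\mathcal H\ge t^\lambda s|y|$ for $t\ge T$. Hence $\dot{\mathcal H}\ge-\frac\lambda{2s^2}t^{-\lambda-1}\mathcal H^2$. Integrating,

$$\mathcal H(t)\ge\frac{\mathcal H(T)}{1+Y'(T)^2/(4s^2)}\ge\frac{\mathcal H(T)}2,$$

because (13) gives $|Y'(T)|/s\le T/\lambda\le2$.

The function $y$ has arbitrarily large zeros. Indeed, if eventually $y>0$, then $(t^r\dot y)'\le-st^r$ forces $\dot y\to-\infty$, and the negative case is symmetric. Between two zeros there is a time at which $(t^\lambda y)'=0$. At such a time $t^\lambda F\ge\mathcal H\ge K_rR^2/4$.

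**The size of $K_r$.** By (12), $B(t)\le e^{-t^2/(2r+2)}$ on $[0,j_\nu]$. Since $T>\tau$, the quantity $1-B(T)$ is bounded below by a positive absolute constant for $r\ge4$. With $|B'(T)|\le2B(T)$ and $T=\nu\zeta$, we get

$$K_r\le CT^\lambda B(T)^2=C\,\Gamma(\nu+1)^2\,4^\nu\,T^{2/3}\,\nu^{-2\nu/3}\,\zeta^{-2\nu/3}J_\nu(\nu\zeta)^2 .$$

We use the bounds [22, §10.14]

$$|J_\nu|\le1,\qquad |J_\nu(\nu\zeta)|\le\Big(\frac{\zeta e^w}{1+w}\Big)^\nu\quad\text{for }0<\zeta\le1,\ w=\sqrt{1-\zeta^2}.$$

The function $(1-w^2)^{1/3}e^w/(1+w)$ has maximum $(3e/8)^{1/3}>1$, attained at $w=1/3$. Thus $\zeta^{-2\nu/3}J_\nu(\nu\zeta)^2\le(3e/8)^{2\nu/3}$ for all $\zeta>0$. Stirling's formula and $T\le2\lambda$ give $K_r\le C\nu^{5/3}(\sqrt3\,\nu/e)^{4\nu/3}$. Since $4\nu/3=\lambda-2/3$, this implies (7). □

## B Proofs of Theorems 3 and 4

Dividing $f$ and $g$ by $\rho$ and keeping the $\beta_k$ fixed, we may take $\rho=1$. The numbers $G,\mu,\bar\mu,\Delta_0$ are then divided by $\rho$. In the strongly convex statements, $\bar\mu$ is now as small as we wish in terms of $\alpha$. In the convex statements we put $\bar\mu=0$.

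### B.1 Reduction to scalar inequalities

Let $p_{k+1}=\hat z_k-\hat u_k-Ax_{k+1}$. The optimality conditions in (3) are $A^Tp_k\in\partial f(x_k)$ and $u_k\in\partial g(z_k)$ for $k\ge1$. In particular $\|u_k\|\le G$ and $\|\hat u_k\|\le3G$. Define

$$d_k=p_k+u_k,\qquad y_k=A(x_k-x^\star),\qquad w_k=z_k+(1-\alpha)u_k-Ax^\star,\qquad v_k=w_k-w_{k-1},$$

with $d_0=v_0=0$. The last update in (3) gives

$$v_{k+1}=\gamma_kv_k-\alpha d_{k+1},\qquad y_k=w_k+(\alpha-1)d_k+e_k,\tag{16}$$

where $e_0=0$ and $e_{k+1}=u_{k+1}-(2-\alpha)\hat u_k$. Hence $\|e_k\|\le7G$ and $\|Ax_k-z_k\|\le\|d_k\|+8G$.

Put

$$F_k=\Phi(x_k)-\Phi^\star+\tfrac{|\alpha-1|}2\|d_k\|^2,\qquad V_k=\frac{\|v_k\|^2}{2\alpha},\qquad W_k=\frac{\|w_k\|^2}{2\alpha},\qquad P_k=W_k-W_{k-1},$$

with $P_0=0$.

**Lemma 8.** *There is $\eta=CG^2$ such that, for all $k\ge0$,*

$$F_{k+1}+V_{k+1}\le F_k+\gamma_k^2V_k+\eta,\tag{17}$$

$$F_{k+1}+P_{k+1}+\tfrac34\bar\mu W_{k+1}\le\gamma_kP_k+\gamma_k(1+\gamma_k)V_k+\eta,\tag{18}$$

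$$\tfrac34\bar\mu W_k\le F_k+\eta.\tag{19}$$

*Proof.* Write $d=d_{k+1}$ and $\delta=2G(\|d\|+8G)$. Add the subgradient inequalities for $f$ at $x_{k+1}$ and for $g$ at $z_{k+1}$, and use the Lipschitz bound. For all $x$ we obtain

$$\Phi(x)\ge\Phi(x_{k+1})+\langle d,A(x-x_{k+1})\rangle-\delta.\tag{20}$$

From (16),

$$\begin{aligned}\langle d,v_{k+1}\rangle&=\gamma_k^2V_k-V_{k+1}-\tfrac\alpha2\|d\|^2,\\ \langle d,w_k\rangle&=\gamma_k(P_k+V_k)-P_{k+1}+V_{k+1}.\end{aligned}\tag{21}$$

Take $x=x_k$ in (20), and use (16), (21) and $2|\langle d,d_k\rangle|\le\|d\|^2+\|d_k\|^2$. This gives (17) with $\eta$ replaced by

$$\big(\tfrac\alpha2-1+|\alpha-1|\big)\|d\|^2+14G\|d\|+\delta .$$

The coefficient of $\|d\|^2$ is negative precisely when $0<\alpha<4/3$. The whole expression is then at most $CG^2$.

Next take $x=\frac78x_{k+1}+\frac18x^\star$ in (20). Strong convexity gives

$$\Phi(x_{k+1})-\Phi^\star+\tfrac7{16}\mu\|x_{k+1}-x^\star\|^2\le\langle d,y_{k+1}\rangle+8\delta .$$

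The inequality $\|w_k\|^2\le\frac76\|y_k\|^2+7\|w_k-y_k\|^2$ gives, for every $k$,

$$\tfrac34\bar\mu W_k\le\tfrac7{16}\mu\|x_k-x^\star\|^2+C\bar\mu\big((\alpha-1)^2\|d_k\|^2+G^2\big).\tag{22}$$

Combining the last two displays with (16) and (21) gives (18) with $\eta$ replaced by

$$\Big(\tfrac\alpha2-1+\tfrac{|\alpha-1|}2+C\bar\mu\Big)\|d\|^2+7G\|d\|+8\delta+C\bar\mu G^2 .$$

The coefficient of $\|d\|^2$ is at most $-\frac16+C\bar\mu$. For small $\bar\mu$ the expression is again at most $CG^2$.

Finally, (19) follows from (22) and $\frac\mu2\|x_k-x^\star\|^2\le\Phi(x_k)-\Phi^\star$. □

### B.2 Choice of weights

For a nonnegative increasing sequence $a_k$, put $b_k=a_{k+1}-a_k$ and $c_k=b_k-\gamma_{k+1}b_{k+1}$. Define

$$\begin{aligned}\mathcal E_k&=a_kF_k+(a_{k+1}\gamma_k^2+b_k\gamma_k)V_k+b_k\gamma_kP_k+c_kW_k\\&=a_kF_k+\frac{a_{k+1}}{2\alpha}\Big\|\gamma_kv_k+\frac{b_k}{a_{k+1}}w_k\Big\|^2+\Big(c_k-\frac{b_k^2}{a_{k+1}}\Big)W_k.\end{aligned}\tag{23}$$

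Add $a_k$ times (17) to $b_k$ times (18), and then add $c_kW_k$ to both sides. We get

$$\mathcal E_{k+1}\le\mathcal E_k+a_{k+1}\eta,\tag{24}$$

provided that

$$a_{k+2}\gamma_{k+1}^2+b_{k+1}\gamma_{k+1}\le a_k,\qquad c_{k+1}-c_k\le\tfrac34\bar\mu b_k.\tag{25}$$

*Proof of Theorem 3(i).* Take $a_k=k(k+2r-3)$, so that $b_k=2(k+r-1)$ and $c_k=2(r-1)$. The first condition in (25) follows from

$$k(k+2)\,\frac{k+2r-1}{k+2r-5}\le k(k+2)\,\frac{k+5}{k+1}\le(k+3)^2\le(k+r)^2 .$$

Comparing coefficients of powers of $k$ gives $b_k^2\le c_ka_{k+1}$, so $\mathcal E_k\ge a_kF_k$. Since $\mathcal E_0=(r-1)R^2/\alpha$, summing (24) proves the claim. □

*Proof of Theorem 4(i).* Take $a_k=k+3/(2\beta)$, so that $b_k=1$ and $c_k=\beta$. The first condition in (25) reads $\gamma+2\gamma^2\le a_k\beta(1+\gamma)$, which holds because $a_k\beta\ge3/2$. Again $b_k^2\le c_ka_{k+1}$. Now sum (24), using $\mathcal E_0=3\Delta_0/(2\beta)+\beta R^2/(2\alpha)$. □

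*Proof of Theorems 3(ii) and 4(ii).* Put $k_0=0$ in the heavy ball case. For $k\ge k_0$ let

$$\theta_k=\tfrac23\beta_{k+1},\qquad a_{k_0}=1,\qquad a_{k+1}=a_k/(1-\theta_k).$$

Then $b_k=\theta_ka_{k+1}$, $\theta_{k+1}\le\theta_k$ and $\theta_k^2\le\bar\mu$. The first condition in (25) holds because

$$\gamma_{k+1}^2+\theta_{k+1}\gamma_{k+1}\le\big(1-\tfrac32\theta_k\big)\big(1-\tfrac12\theta_k\big)\le(1-\theta_k)^2\le(1-\theta_k)(1-\theta_{k+1}).$$

We now check the second condition, together with

$$b_k^2/a_{k+1}-c_k\le\tfrac12\bar\mu a_k,\qquad c_k\le\bar\mu a_k.\tag{26}$$

For R-HB-ADMM, $\theta_k=\theta$ is constant and $c_k=b_k\theta/(2(1-\theta))$. For small $\bar\mu$ this gives

$$\frac{c_{k+1}-c_k}{b_k}=\frac{c_k}{a_k}=\frac{\theta^2}{2(1-\theta)^2}\le\frac34\bar\mu,\qquad\frac{b_k^2/a_{k+1}-c_k}{a_k}=\frac{\theta^2(1-2\theta)}{2(1-\theta)^2}\le\frac{\bar\mu}2 .$$

For R-A-ADMM, put $s=r/3+1\le\lambda$. Then $\theta_k=\lambda/(k+r)$, $b_{k+1}/b_k=(k+r)/(k+s)$, $c_k=sb_k/(k+s)$ and $b_k/a_k\le\lambda/k$. Hence

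$$\frac{c_{k+1}-c_k}{b_k}=\frac{s(\lambda-2)}{(k+s)(k+s+1)}\le\frac{\lambda^2}{2k^2},\qquad\frac{c_k}{a_k}\le\frac{\lambda^2}{k^2},$$

$$\frac{b_k^2/a_{k+1}-c_k}{a_k}\le\frac\lambda k\cdot\frac{\lambda-s}{k+r}\le\frac{\lambda^2}{2k^2}.$$

Since $\lambda^2/k^2\le\bar\mu$ for $k\ge k_0$, all conditions hold.

By (19), (23) and (26),

$$\mathcal E_k\ge\tfrac13a_k(F_k-2\eta),\qquad \mathcal E_{k_0}\le C(F_{k_0}+V_{k_0}+\eta).$$

By (17), $F_{k_0}+V_{k_0}\le\Delta_0+k_0\eta$. Summing (24) gives

$$F_k\le\frac{C(\Delta_0+k_0\eta)}{a_k}+C\eta\sum_{i=k_0}^k\frac{a_i}{a_k}.$$

The sum is at most $k+1$. For R-A-ADMM we have $1/a_k\le((k_0+r)/(k+r))^\lambda$. For R-HB-ADMM we have $1/a_k\le e^{-2\beta k/3}$, and the sum is also at most $3/(2\beta)$. □

### B.3 Real-valued $g$

Return to the original scaling and fix $T>0$. Let $G$ be a Lipschitz constant of $g$ on the open ball $\mathcal B$ with centre $Ax^\star$ and radius $R+T\sqrt{2\alpha(\Delta_0+1)}+1$. Run (3) with the infimal convolution of $g$ and $G\|\cdot\|$, which is $G$-Lipschitz and equals $g$ on $\mathcal B$.

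For $k\le T\sqrt\rho$ and large $\rho$, (17) gives $\|v_k\|^2\le2\alpha(\Delta_0+1)/\rho$. By (16), both $z_k$ and $Ax_k$ then lie in $\mathcal B$, so these are also iterates for $g$. The proofs above use the Lipschitz property only at these points, and therefore apply to $g$.

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5

We first take $\rho=1$. Constants depend only on the parameters fixed in the theorem. For a sequence $\zeta$ and $k\ge1$, put

$$E_k\zeta=(\hat\zeta_{k-1}-\zeta_k)/\alpha,\qquad S_k\zeta=\zeta_k+(\alpha-1)E_k\zeta,$$

so that $S_k\zeta+E_k\zeta=\hat\zeta_{k-1}$. We add an index $\star$ with $E_\star\zeta=S_\star\zeta=0$.

We construct three sequences. The first two are bounded and create slack in every convexity inequality. The third uses this slack to gain energy.

**A bounded sequence with slack at late indices.** View $H=L^2([0,\varepsilon];\mathbb C)$ as a real Hilbert space. Let $\zeta_0=0$ and $\zeta_k(s)=e^{\mathrm iks}$ for $k\ge1$. With $\psi(s)=\frac4\alpha\sin^2(s/2)$, we have for $k\ge3$

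$$E_k\zeta=\psi e^{-\mathrm is}\zeta_k+O(\beta_{k-1}).$$

Choose $\varepsilon$ so that $h=\psi\cos s+(\alpha-1)\psi^2$ is positive on $(0,\varepsilon]$. Define

$$I_{ij}=\langle E_i\zeta-E_j\zeta,\ S_i\zeta-S_j\zeta\rangle .$$

Apart from the $O(\beta)$ terms, $I_{ij}$ equals $\int|e^{\mathrm i(i-j)s}-1|^2h\,ds$ for $i,j\ge3$, and $I_{i\star}$ equals $\int h\,ds$.

The former integrals are positive for $i\ne j$. By the Riemann–Lebesgue lemma they tend to $2\int h$ as $|i-j|\to\infty$. Hence there are $K$ and $c_1>0$ such that $I_{ij}\ge c_1$ for distinct $i,j\in\{\star,K,K+1,\dots\}$. For R-HB-ADMM we may take $K=3$, because $\beta\le1/\ell\le c$. All the $I_{ij}$ are uniformly bounded.

**A bounded sequence with slack at early indices.** Let $\chi_0=1$ and $\chi_k=q\hat\chi_{k-1}$, where $\max\{0,1-\alpha\}<q<1$. Then $E_k\chi$ and $S_k\chi$ are fixed positive multiples of $\chi_k$. With $\chi_\star=0$, it follows that

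$$I'_{ij}\equiv\tfrac12(E_i\chi-E_j\chi)(S_i\chi-S_j\chi)$$

is a fixed positive multiple of $(\chi_i-\chi_j)^2$.

Each $\chi_k$ is a polynomial in $q$ of degree exactly $k$. For $q$ outside a countable set, the $\chi_k$ are therefore distinct and nonzero.

Put $\vartheta=1/q-1$ and $U_k=(\chi_k-\chi_{k-1})^2+\vartheta\chi_k^2$, with $\chi_{-1}=\chi_0$. Squaring the relation

$$\chi_{k+1}-\chi_k+\vartheta\chi_{k+1}=\gamma_k(\chi_k-\chi_{k-1})$$

gives $U_{k+1}\le U_k-\vartheta^2\chi_{k+1}^2$. Thus $\chi$ is bounded and tends to $0$. Consequently $I'_{ij}\ge c_2>0$ whenever $i\ne j$ and one of the indices lies in $\{1,\dots,K-1\}$.

For R-HB-ADMM, $c_2$ must be independent of small $\beta$. Choose $q$ for $\beta=0$, and then $k_1$ such that $U_{k_1}<\frac\vartheta4\min\{\chi_1^2,\chi_2^2\}$. By continuity, this inequality and the separation of $0,\chi_1,\dots,\chi_{k_1}$ hold uniformly for small $\beta$. Monotonicity of $U_k$ handles all later indices.

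**A resonant sequence.** Choose $\theta\in[\ell^{-1/2},\ell^{-1/2}+\pi/N]$ with $|\sin\theta N|=1$. Then $1\le\theta^2\ell\le C$. Let

$$\omega(t)=\ell(1-e^{-t/\ell})\sin\theta t,\qquad\omega_k=\omega(k).$$

We have $\omega''+\theta^2\omega=O(\theta)$ and $|\omega'(t)|\le2\theta\min\{t,\ell\}$. Therefore, for $k\ge2$,

$$\omega_k-2\omega_{k-1}+\omega_{k-2}=-\theta^2\omega_k+O(\theta),\qquad\beta_{k-1}(\omega_{k-1}-\omega_{k-2})=O(\theta).$$

Together with $\omega_1=O(\theta)$, this gives $\alpha E_k\omega=\theta^2\omega_k+O(\theta)$ for all $k\ge1$. Writing $\xi_k=S_k\omega$, we obtain

$$E_k\omega=O(1),\qquad\xi_k=\omega_k+O(1),\qquad E_k\omega-\tfrac{\theta^2}\alpha\xi_k=O(\theta).$$

By Young's inequality,

$$I''_{ij}\equiv\tfrac{\theta^2}{2\alpha}(\xi_j^2-\xi_i^2)-(E_i\omega)(\xi_j-\xi_i)\ge\tfrac{\theta^2}{4\alpha}(\xi_j-\xi_i)^2-C .$$

Now multiply $\zeta$ by a large constant, and then $\chi$ by a sufficiently large constant. For all $i\ne j$ we get

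$$I_{ij}+I'_{ij}+I''_{ij}\ge1+\tfrac{\theta^2}{4\alpha}(\xi_j-\xi_i)^2.\tag{27}$$

**The problem.** Replace $H$ by the real span of $\zeta_1,\dots,\zeta_N$ and work in $H\times H\times\mathbb R^2$. For $0\le k\le N$ and $i\in\{\star,1,\dots,N\}$, define

$$\begin{aligned}z_k&=(\zeta_k,0,\chi_k,\omega_k),&\qquad x_i&=(S_i\zeta,-E_i\zeta,S_i\chi,S_i\omega),\\u_k&=(0,\zeta_k,0,0),&p_i&=(E_i\zeta,-S_i\zeta,E_i\chi,E_i\omega),\end{aligned}$$

$$\phi_i=\langle E_i\zeta,S_i\zeta\rangle+\tfrac12(E_i\chi)(S_i\chi)+\tfrac{\theta^2}{2\alpha}\xi_i^2 .$$

Expanding, and using (27) and the boundedness of the first three components, we find for $i\ne j$

$$\phi_j-\phi_i-\langle p_i,x_j-x_i\rangle=I_{ij}+I'_{ij}+I''_{ij}\ge\frac c\ell\|x_j-x_i\|^2.\tag{28}$$

For $0\le\mu\le c/\ell$, put

$$f(x)=\max_i\big\{\phi_i+\langle p_i,x-x_i\rangle+\tfrac\mu2\|x-x_i\|^2\big\},\qquad g(z)=\big(\sup_k\|\zeta_k\|\big)\,\|z^{(2)}\|,$$

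where $z^{(2)}$ is the second component of $z$. By (28), $f(x_i)=\phi_i$ and $p_i\in\partial f(x_i)$. Also $u_k\in\partial g(z_k)$. Taking $i=\star$ shows that $0$ minimizes $\Phi=f+g$, with $\Phi^\star=0$.

The definitions of $E_k$ and $S_k$ give

$$x_k+p_k=\hat z_{k-1}-\hat u_{k-1},\qquad z_k+u_k=\alpha x_k+(1-\alpha)\hat z_{k-1}+\hat u_{k-1}.$$

These are the optimality conditions of (3). Hence $(x_k,z_k,u_k)$ are exactly the iterates started from $x_0=z_0$ and $u_0=0$.

For large $\ell$ we have $|\xi_N|\ge\ell/2$, so

$$\Phi(x_N)\ge\phi_N\ge\frac\ell{8\alpha}-C\ge\frac\ell{16\alpha}.$$

The vectors $x_0$, $p_i$ and $\mu x_i$ are uniformly bounded, and each function in the maximum defining $f$ is nonpositive at $0$. Thus $R$, $\Delta_0$ and the Lipschitz constant of $g$ are at most some constant $C_1\ge1$. When $\mu=0$, so is the Lipschitz constant of $f$.

Finally, for general $\rho$ and $G$, replace $f$ and $g$ by $\rho\kappa^2f(\cdot/\kappa)$ and $\rho\kappa^2g(\cdot/\kappa)$, where $\kappa=G/(C_1\rho)$. Iterates are multiplied by $\kappa$, values by $\rho\kappa^2$, Lipschitz constants by $\rho\kappa$, and the strong convexity modulus by $\rho$. This proves the theorem. □

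### C.2 Proof of Corollary 6

Theorem 3(i) gives the upper bound, and Theorem 5 gives the lower bound $cNG^2/\rho$.

For the other term, take $A=1$, $g=0$, $x_0=R_0$ and $f(x)=s|x|$ with $s=\rho R_0/(6N^2)$. By induction using (16), $x_k\ge R_0-3N^2s/\rho=R_0/2$ for $k\le N$. Hence $\Phi(x_N)-\Phi^\star\ge\rho R_0^2/(12N^2)$.

The two terms balance at $\rho=GN^{3/2}/R_0$. □
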